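# Consistent model selection with mean-shift outliers and an unknown error distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

High-breakdown estimators bound the effect of outliers but do not remove it, so a selection criterion built on them can settle on the wrong model however large the sample is. We determine how many outliers consistent selection among finitely many parametric regression models can withstand. The errors are i.i.d., with an unknown distribution whose characteristic function is nonzero almost everywhere. The outliers are mean shifts: they keep their error term, and may depend on anything except the current and future errors.

Our method minimizes a deconvolved S-scale. For stationary ergodic regressors, we prove that the critical fraction of outliers is $(1-\kappa^*)/2$, exactly as in data without noise. Here $\kappa^*$ is the supremum of the probability that a regression function agrees, up to a constant, with one from a model too small to contain it. Below this fraction the suitably tuned method is strongly consistent, and above it no method is consistent. The errors need no moments, symmetry, or density, and the models may be nonlinear and partially unidentified. For linear models whose regressors have a density, we also characterize the error distributions under which some positive fraction of outliers can be tolerated. An application selects lags and regimes in autoregressions with additive outliers independent of the series, given a positive lower bound on the frequency of clean stretches.

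Keywords: Robust model selection; mean-shift outliers; breakdown point; deconvolution

JEL classification: C14, C22, C52

## 1. Introduction

A researcher who chooses a robust regression method usually believes that a simple relationship governs most of the data, and that the remaining observations reflect recording errors or unusual events. The purpose of model selection is then to learn which variables, lags, or regimes enter that relationship. This paper studies when the answer can be found with certainty in large samples, even though the fraction of outliers does not vanish.

Preminger and Sakata (2007) propose the penalized S-scale criterion (PSC), based on the S-estimators of Rousseeuw and Yohai (1984). They establish its consistency for nonlinear, possibly partially unidentified models with dependent data. Other robust criteria are studied by Machado (1993) and Müller and Welsh (2005). The target of the PSC, however, is the model with the best population S-scale in the observed data, outliers included. This need not be the model that governs the clean observations. We show that an arbitrarily small fraction of outliers can make the two differ, and that no nonrandom penalty repairs this.

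Some restriction on the outliers is necessary, since under arbitrary contamination all estimators are biased (Martin, Yohai and Zamar 1989, He and Simpson 1993). We assume that an outlier shifts the response or corrupts the regressors without anticipating the current or future errors. This covers the additive and innovation outliers of Fox (1972), temporary level shifts, and mismeasured regressors. It is a version of the mean-shift model (She and Owen 2011).

Consistency with a fixed fraction of outliers is known in several settings.

- Bhatia et al. (2017) and d'Orsi, Novikov and Steurer (2021) obtain it when the outliers are independent of the regressors.
- Diakonikolas et al. (2026a) let the outliers depend on the regressors. They exploit the tails of an uncontaminated design, with normal errors.
- For a location parameter under mean shifts, Cai and Jin (2010) and Kotekal and Gao (2025) treat normal errors. Diakonikolas et al. (2026b) treat general errors with a *known* distribution. These are the closest predecessors of our work.
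- In time series, Yang and Sandberg (2026) restore consistency, provided that the contaminated dates have first been excluded.

An unknown error distribution raises a different difficulty. A rival explanation of the data may call part of the noise outliers and part of the outliers noise. It is not clear that the regression function is identified at all, and one would expect this freedom at least to lower the number of outliers that can be tolerated.

Our main result is that it does not. Assume i.i.d. errors whose characteristic function is nonzero almost everywhere. In noiseless data, two relationships that fit fractions $x$ and $y$ of the sample must agree on a fraction $x+y-1$. We prove that this counting inequality survives the unknown noise, up to an additive constant in the regression function and an arbitrarily small loss. For stationary ergodic regressors, consistent selection is therefore possible up to the noiseless threshold, which has the form of the classical upper bound on breakdown points (Davies 1993, Mili and Coakley 1996).

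Several ingredients are borrowed. The use of high frequencies, and the construction of indistinguishable mixtures by matching Fourier transforms, come from the location literature above. The instruments are those of Bierens (1990). Choosing the simplest model compatible with the data follows Donoho (1988). Eliminating an unknown convolution factor by cross-multiplication is standard in blind deconvolution (Xu et al. 1995), and Hunter and Young (2012) identify finite mixtures of regressions with an unknown common error law. To our knowledge, the counting inequality and the resulting threshold are new.

Section 2 describes the setup and defines the criterion. Section 3 gives the inequality, the consistency result, and the exact threshold. Section 4 examines the role of the error distribution. Section 5 contains two applications, and section 6 concludes. All proofs are in the appendices.

## 2. General Framework

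There are $K$ models, numbered from the most to the least parsimonious. We write $\Theta$ for the disjoint union of their parameter spaces.

**Assumption 1**

a) For a filtration $\{\mathcal F_t\}$,
$$Y_t=m_t^0+e_t,\tag{1}$$
where $m_t^0$ is $\mathcal F_{t-1}$-measurable, and $e_t$ is $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$. The $e_t$ have a common distribution $F$ with characteristic function $\varphi$.

b) Each $\Theta_k$ is a compact subset of a Euclidean space. The regression functions $\mu_t(\theta)$ are observable and $\mathcal F_{t-1}$-measurable. So are finite numbers $L_t$ such that $|\mu_t(\theta)|\le L_t$ and, within each model, $|\mu_t(\theta)-\mu_t(\theta')|\le L_t\|\theta-\theta'\|$.

The field $\mathcal F_{t-1}$ contains the current regressors, and may contain unobserved variables. We call $m^0$ the signal. Neither $m^0$ nor $F$ is known.

We retain the observations in $R_T\equiv\{t\le T:L_t\le T\}$, and write
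$$E_T[a_t]\equiv \frac1T\sum_{t\in R_T}a_t,\qquad P_T(A)\equiv E_T[1_A].$$
The *clean observations* form an unknown set $G_T\subset R_T$ on which $m_t^0=\mu_t(\theta_0)$. All other observations are *outliers*, and their fraction is $\varepsilon_T\equiv1-P_T(G_T)$. We set $\bar\varepsilon\equiv\limsup_T\varepsilon_T$.

The dates, sizes, and regressors of the outliers may be chosen by an adversary who knows the past. If $L_t$ is stationary and ergodic, the fraction of discarded observations tends to zero. Because the location of $F$ is free, regression functions can be identified only up to an additive constant.

**Assumption 2**

The function $\rho$ is even, continuous, bounded, and nondecreasing on $[0,\infty)$, with $\rho(0)=0$ and supremum $\bar\rho>0$. The constant $M$ satisfies $b\equiv M/\bar\rho\in(0,1)$.

The S-scale of a vector $r$ is
$$S_T(r)\equiv\inf\Big\{\sigma>0:\ \frac1T\sum_{t\le T}\rho(r_t/\sigma)<M\Big\},$$
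where each discarded observation contributes $\bar\rho$. The S-estimator applies this scale to $Y-\mu(\theta)$. We would like to apply it to $m^0-\mu(\theta)$, whose scale is exactly zero at $\theta_0$ when $\varepsilon_T<b$. As the signal is unobserved, we consider all signals that the data do not reject.

Let $\eta_T\equiv T^{-1/2}\log T$. A vector $m\in\mathbb R^T$ is *admissible* if, for each $s\in[0,T]$ outside a set of Lebesgue measure at most $1/T$, there is a complex number $\psi$ such that
$$\Big|E_T\Big[e^{i(u\mu_t(\theta)+u'\mu_t(\theta'))}\big(e^{isY_t}-\psi e^{ism_t}\big)\Big]\Big|\le\eta_T
\quad\text{for all }\theta,\theta'\in\Theta,\ |u|,|u'|\le T.\tag{2}$$
The number $\psi$ stands in for the unknown $\varphi(s)$. The *deconvolved S-scale criterion* (DSC) is
$$\hat S_T(\theta)\equiv\inf_{m\text{ admissible}}S_T(m-\mu(\theta)),\qquad DSC_{k,T}\equiv\inf_{\theta\in\Theta_k}\hat S_T(\theta).\tag{3}$$
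The selected model $\hat k_T$ is the smallest $k$ that minimizes $DSC_{k,T}$. No penalty term is needed. Since $m=Y$ is admissible, the deconvolved scale never exceeds the ordinary one.

## 3. The consistency of the DSC method

We first describe the argument informally. Suppose that the data have a second explanation, with a signal $m$ that often equals $\mu(\theta)$. Group the observations by the value $z$ of
$$d_t(\theta)\equiv\mu_t(\theta)-\mu_t(\theta_0).$$
Let $\alpha_z$ and $\beta_z$ be the distributions of $m^0-\mu(\theta_0)$ and $m-\mu(\theta_0)$ in group $z$. Each explanation uses one error distribution for all groups. Both error distributions therefore cancel when two groups are compared:
$$\alpha_z*\beta_{z'}=\alpha_{z'}*\beta_z.$$
These identities turn out to imply
$$\sum_z\big(\alpha_z\{0\}+\beta_z\{z\}-1\big)_+\le1 .$$
Thus the overlap forced on the two clean sets is at most the size of the largest group, as it is without noise.

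To state a finite sample version, define the concentration function
$$Q_T(a,\delta;A)\equiv\sup_{c\in\mathbb R}P_T\{t\in A:|a_t-c|\le\delta\}.$$
We omit $A$ when $A=R_T$. Given a constant $C$, call $\delta$ *resolvable* if
$$\frac CT\le\delta\le1\quad\text{and}\quad \mathrm{Leb}\{s\in[0,C/\delta]:|\varphi(s)|<C\eta_T\}\le\frac1{C\delta}.\tag{4}$$

**Proposition 1:**

*Suppose assumption 1 holds. For each $T\ge T_0$, where $T_0$ depends only on $\Theta$, there is an event of probability at least $1-T^{-2}$ on which $m^0$ is admissible and the following holds.*

*For each $\gamma\in(0,1)$ there is a constant $C$, depending only on $\gamma$, such that for every resolvable $\delta$, every $\theta\in\Theta$, and every admissible $m$, the fractions*
$$x\equiv1-\varepsilon_T,\qquad y\equiv P_T\{|m_t-\mu_t(\theta)|\le\delta/C\}$$
*satisfy*

*(i) $x+y-1\le Q_T(d(\theta),\delta)+\gamma$;*

*(ii) $x+y-1\le\sqrt{2Q_T(d(\theta),\delta;G_T)}+\gamma$;*

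*(iii) $xy\le Q_T(m^0-\mu(\theta),\delta)+\gamma$.*

Part (i) is the counting inequality. Part (ii) involves only the regressors of the clean observations, so it allows arbitrary leverage points. Part (iii) remains informative when the outliers are in the majority. No stationarity or mixing is assumed.

For $\Lambda\subset\Theta$, let $\kappa_1(\Lambda)$, $\kappa_2(\Lambda)$, and $\kappa_3(\Lambda)$ be the result of applying $\lim_{\delta\downarrow0}\limsup_T\sup_{\theta\in\Lambda}$ to the concentration functions in (i), (ii), and (iii), respectively. We call $\Lambda$ *separated* if at least one of the following holds:
$$\bar\varepsilon+b+\kappa_1(\Lambda)<1,\qquad
\bar\varepsilon+b+\sqrt{2\kappa_2(\Lambda)}<1,\qquad
\kappa_3(\Lambda)<(1-\bar\varepsilon)(1-b).\tag{5}$$

**Assumption 3**

$\varphi(s)\ne0$ for Lebesgue almost every $s$.

The normal, Student, Laplace, stable, uniform, exponential, and Poisson distributions all satisfy this assumption.

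**Proposition 2:**

*Suppose assumptions 1–3 hold, $\theta_0\in\Theta_{k_0}$, and $\bar\varepsilon<b$ a.s. Then, almost surely:*

*(i) $\hat S_T(\theta_0)=0$ for all large $T$, and $\liminf_T\inf_{\theta\in\Lambda}\hat S_T(\theta)>0$ for every separated $\Lambda$.*

*(ii) If $\Theta_k$ is separated for each $k<k_0$, then $\hat k_T=k_0$ for all large $T$.*

By part (i), minimizers of $\hat S_T$ eventually leave every separated set, so the result covers estimation as well as selection. Nothing beyond assumption 1 is required of the models larger than $k_0$. Their parameters may be unidentified in any manner.

We now show that the first condition in (5) gives the exact threshold. Let $\mu_t(\theta)=g(X_t,\theta)$ and $L_t=L(X_t)$, where the observed regressors $\{X_t\}$ are stationary and ergodic with a given law. The *order* $k(\theta)$ is the first model that contains a function differing from $g(X_1,\theta)$ by an a.s. constant. Assume that some $\theta$ has order greater than one, and set
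$$\kappa^*\equiv\sup\Big\{P\big(g(X_1,\theta')-g(X_1,\theta)=c\big):\ c\in\mathbb R,\ \theta\in\Theta,\ \theta'\in\Theta_k,\ k<k(\theta)\Big\}.$$
A method *tolerates* $\varepsilon$ over a class of error distributions if it selects $k(\theta_0)$ with probability tending to one whenever assumption 1 holds with these regressors, $F$ is in the class, and $\bar\varepsilon\le\varepsilon$ a.s.

**Proposition 3:**

*Consider the stationary setup just described, with assumption 2.*

*(i) If $\varepsilon<(1-\kappa^*)/2$, the DSC method with $b=(1-\kappa^*)/2$ tolerates $\varepsilon$ over all distributions satisfying assumption 3, and the convergence is almost sure.*

*(ii) If $\varepsilon>(1-\kappa^*)/2$, no method tolerates $\varepsilon$ over the translates of any one distribution, even a degenerate one.*

Part (ii) is the familiar exact fit argument, and the substance is in part (i). For linear models whose regressors have a joint density, the threshold is $1/2$. For deciding whether to add to a constant a dummy variable that equals one with probability $q\le1/2$, it is $q/2$.

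The PSC, which minimizes $T\log\min_{\theta\in\Theta_k}S_T(Y-\mu(\theta))+c_{k,T}$, behaves differently.

**Proposition 4:**

*Let $X_t$ be i.i.d. uniform on $[-1,1]$ and the errors standard normal. Let the two models be $\theta_1$ and $\theta_1+\theta_2X_t$, with coefficients in $[-2,2]$. For every $(\rho,M)$ satisfying assumption 2, every nonrandom penalty, and every $\varepsilon\in(0,1/2)$, the PSC method fails to tolerate $\varepsilon$.*

This does not contradict Preminger and Sakata (2007), whose target is different. In the same example, the DSC method with $b=1/2$ tolerates every $\varepsilon<1/2$.

## 4. Model selection when the characteristic function vanishes or is small

This section studies how far assumption 3 can be relaxed, and how the decay of $\varphi$ limits accuracy. We work with nested linear models.

**Assumption 4**

$\mu_t(\theta)=X_t'\theta$ with $X_t\in\mathbb R^K$, $K\ge2$, and $L_t=\sqrt K\|X_t\|$. The set $\Theta_k$ consists of the vectors in $[-1,1]^K$ whose last $K-k$ coordinates vanish. For $t\in G_T$, $X_t=X_t^c$, where $\{X_t^c\}$ is stationary and ergodic and $X_1^c$ has a Lebesgue density.

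Let $k_0$ be the first model containing $\theta_0$. In this setup a simpler rule is available. It uses the objective function of functional least squares (Chambers and Heathcote 1981, Welsh and Nicholls 1986):
$$\Phi_k(s)\equiv\max_{\theta\in\Theta_k}\big|E_T[e^{is(Y_t-X_t'\theta)}]\big|.$$
Let $\tilde k_T$ be the smallest $k$ such that
$$\Phi_k(s)\ge\tfrac12\Phi_K(s)-2\eta_T\quad\text{for all }s=j/j',\quad j,j'\in\{1,\dots,T\}.\tag{6}$$

**Proposition 5:**

*Suppose assumptions 1 and 4 hold.*

*(i) If $\varphi$ has unbounded support and $\bar\varepsilon\le\varepsilon<1/6$ a.s., then $\tilde k_T=k_0$ for all large $T$, a.s.*

*(ii) If $\varphi$ has bounded support, no method tolerates any $\varepsilon>0$, even if $F$ is known and $X_t=X_t^c$ for all $t$.*

In this setup, therefore, a positive fraction of outliers can be tolerated if and only if $\varphi$ has unbounded support, and one rule serves for all such distributions. For location parameters, the obstruction in (ii) was noted by Diakonikolas et al. (2026b).

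For the next result, set
$$\delta_T\equiv\begin{cases}(\log T)^{-1/2}&\text{for normal errors,}\\ (\log T)^{-1}&\text{for Student errors,}\\ T^{-1/4}(\log T)^{1/2}&\text{for Laplace errors.}\end{cases}$$

**Proposition 6:**

*Suppose assumptions 1, 2, and 4 hold with $b=1/2$ and one of these error distributions. Fix $\varepsilon\in(0,1/2)$.*

*(i) There is a constant $A$ such that, with probability tending to one, $\varepsilon_T\le\varepsilon$ implies that every zero of $\hat S_T$ lies within $A\delta_T$ of $\theta_0$. Both $A$ and the convergence are uniform in $\theta_0$ and the outlier mechanism.*

*(ii) For normal or Student errors, there are $a>0$ and two sequences of processes with the following properties. Both have error distribution $F$ and satisfy $P(\varepsilon_T\le\varepsilon)\to1$. Their parameters are $0$ and $(0,\dots,0,a\delta_T)'$. The total variation distance between their samples of size $T$ tends to zero.*

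The DSC thus attains the best possible rate under normal and Student errors without knowing the distribution. We do not claim that the Laplace rate is optimal.

## 5. Some Applications

In both applications, $g(x,\theta)$ is real analytic in $x$ and continuous in $\theta$. This includes linear models, logistic smooth transition autoregressive (STAR) models, and neural networks with logistic units.

The first application is nonlinear regression with arbitrary leverage points.

**Proposition 7:**

*Suppose assumptions 1–3 hold with $\mu_t(\theta)=g(X_t,\theta)$, $\theta_0\in\Theta_{k_0}$, and $b=1/2$. Suppose that $X_t=X_t^c$ on $G_T$, where $\{X_t^c\}$ is stationary and ergodic and $X_1^c$ has a density. Suppose also that no model $k<k_0$ contains $g(\cdot,\theta_0)$ up to an additive constant. If $\bar\varepsilon<1/2$ a.s., then $\hat k_T\to k_0$ a.s.*

The second application is an autoregression observed with additive outliers:
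$$Z_t=g(Z_{t-1},\dots,Z_{t-p},\theta_0)+e_t,\qquad Y_t=Z_t+V_t.\tag{7}$$
The models are fitted to the observed lags, so $\mu_t(\theta)=g(Y_{t-1},\dots,Y_{t-p},\theta)$. One additive outlier can spoil $p+1$ observations. This is why the breakdown guarantee of Sakata and White (2001) for S-estimators is at most about $1/(2(p+1))$. When the outliers are independent of the series, proposition 1(iii) removes this restriction.

(A1) $\{V_t\}$ is independent of $\{Z_t\}$, and $\{(Z_t,V_t)\}$ is stationary and ergodic.

(A2) $e_t$ is independent of $Z_{t-1},Z_{t-2},\dots$, has a density, and satisfies assumption 3.

(A3) Assumption 1(b) holds with $L_t$ a fixed function of the observed lags. Assumption 2 holds with
$$1-b<P(V_t=V_{t-1}=\dots=V_{t-p}=0).$$

(A4) $\theta_0\in\Theta_{k_0}$. For $k<k_0$, $\theta\in\Theta_k$, and $v\in\mathbb R^p$, the function $z\mapsto g(z,\theta_0)-g(z+v,\theta)$ is not constant.

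**Proposition 8:** *Suppose conditions A1–A4 hold. Then $\hat k_T\to k_0$ a.s.*

For the lag order of a linear autoregression, (A4) only requires the last true coefficient to be nonzero. STAR models with regime intercepts keep their form under translation. For them, (A4) holds whenever the true function cannot be written with fewer regimes.

The outliers may have any distribution and any serial dependence compatible with (A1). They may affect most of the sample, provided that $b$ is chosen close enough to one.

## 6. Conclusion

Under mean-shift contamination, i.i.d. errors with an almost everywhere nonzero characteristic function do not change the fraction of outliers that consistent model selection can tolerate, even when their distribution is unknown. What the errors determine is the accuracy attainable at a given sample size.

The results have clear limits. They exclude outliers that replace the error term or depend on it, and they exclude conditional heteroskedasticity, which the PSC theory permits. The rates are necessarily logarithmic for normal and Student errors, and our constants are large. We give no efficient algorithm for (3), although rule (6) requires optimization only over the regression parameters, and we report no simulations. Efficient computation and heteroskedastic errors remain to be studied.

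## Appendix A (Lemmas)

**Lemma 1.** *Under assumption 1, for $T\ge T_0$ and each fixed $s$, (2) holds with $m=m^0$ and $\psi=\varphi(s)$ with probability at least $1-T^{-4}$. With probability at least $1-T^{-2}$, it holds for all $s\in[0,T]$ outside a set of measure at most $1/T$.*

*Proof.* For fixed $(u,u',\theta,\theta')$, the summands
$$1\{L_t\le T\}\,e^{i(u\mu_t(\theta)+u'\mu_t(\theta')+sm_t^0)}\big(e^{ise_t}-\varphi(s)\big)$$
are martingale differences bounded by 2. Apply Azuma's inequality to their real and imaginary parts. Their average exceeds $\eta_T/2$ in modulus with probability at most $4\exp(-(\log T)^2/64)$.

For each pair of models, the average is Lipschitz in $(u,u',\theta,\theta')$ with constant $O(T^2)$. A net of mesh $T^{-3}$ has polynomially many points, so a union bound proves the first claim.

The expected measure of the failing frequencies in $[0,T]$ is then at most $T^{-3}$. Markov's inequality proves the second claim. ∎

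The next two lemmas concern the circle $\mathbb T=\mathbb R/2\pi\mathbb Z$. On it, $|z|$ is the distance to zero, $dz$ is the uniform probability measure, and $\hat\nu(j)=\int e^{ijz}d\nu$. Given $\xi\in(0,1/2)$, put $\lambda\equiv\xi^2/40$. For a $\mathbb T$-valued sequence $D$, put
$$q(D;A)\equiv\sup_{c\in\mathbb T}P_T\{t\in A:|D_t-c|\le3\lambda\},\qquad q(D)\equiv q(D;R_T).$$

**Lemma 2.** *There are integers $n\le N$, depending only on $\xi$, with the following property. Let $\zeta\equiv\xi^2/(2N+2)$, and let $D,W,W'$ be $\mathbb T$-valued sequences. Suppose that for each $j=1,\dots,n$ there is a complex number $r_j$ with*
$$\big|E_T[e^{ihD}(e^{ijW}-r_je^{ijW'})]\big|\le\zeta\quad\text{for all integers }|h|\le N.\tag{A.1}$$
*Suppose that $W=0$ on $G$ and $|W'-D|\le\zeta$ on $G'$. Then $x=P_T(G)$ and $y=P_T(G')$ satisfy*

*(i) $x+y-1\le q(D)+13\xi$;*

*(ii) $x+y-1\le\sqrt{2q(D;G)+2\xi}+9\xi$;*

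*(iii) $xy\le q(W-D)+3\xi$.*

*Proof.* Let $H(z)\equiv\cos^{2n}(z/2)$, with $n$ so large that $H(z)\le\xi$ for $|z|>\lambda$. The function $H$ is even, $n$-Lipschitz, and lies in $[0,1]$. It is a trigonometric polynomial of degree $n$ whose coefficients are nonnegative and sum to $H(0)=1$.

Let $J$ be the Fejér kernel of degree $N$. It is a probability density whose coefficients are nonnegative and sum to $N+1$. Choose $N\ge n$ so that
$$n\int|z|J(z)\,dz\le\xi^2/2,\qquad\int_{|z|>\lambda}J(z)\,dz\le\xi .$$
By conjugation, and with $r_0=1$, (A.1) holds for all $|j|\le n$.

*Step 1: cancellation.* Let $\alpha,\beta,\alpha',\beta'$ be measures of mass at most one. Suppose that $|\hat\alpha(j)-r_j\hat\beta(j)|$ and $|\hat\alpha'(j)-r_j\hat\beta'(j)|$ are at most $\epsilon$ for $|j|\le n$. The identity
$$\hat\alpha\hat\beta'-\hat\alpha'\hat\beta=(\hat\alpha-r_j\hat\beta)\hat\beta'-(\hat\alpha'-r_j\hat\beta')\hat\beta$$
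gives
$$\|H*\alpha*\beta'-H*\alpha'*\beta\|_\infty\le2\epsilon.\tag{A.2}$$

Take for $\alpha,\beta,\alpha',\beta'$ the images of $P_T$ under $W$, $W'$, $W-D$, and $W'-D$. By (A.1) with $h=0$ and $h=-j$, we may take $\epsilon=\zeta$. Now
$$(H*\alpha*\beta')(0)\ge xy(1-n\zeta),\qquad H*\alpha'*\beta\le\max H*\alpha'\le q(W-D)+\xi .$$
This proves (iii).

*Step 2: groups.* Let $\omega(z)\equiv E_T[J(z-D)]$. When $\omega(z)>0$, let $P_z$ be the probability on $R_T$ with weights proportional to $J(z-D_t)$, and let $E_z$ be its expectation. Define
$$x_z\equiv P_z(G),\quad y_z\equiv P_z(G'),\quad o(z)\equiv x_z+y_z-1,\quad \tau(z)\equiv nE_z[|W'-z|1_{G'}].$$
Then $\int\omega\le1$, $\int\omega o\ge x+y-1$, and $\int\omega\tau\le n\zeta+\xi^2/2\le\xi^2$.

Consider the compact set $\mathcal Z\equiv\{z:\omega\ge\xi,\ \tau\le\xi,\ o\ge\xi\}$. Since $o\le1$, the failure of each of its three conditions contributes at most $\xi$ to $\int\omega o$. Hence
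$$x+y-1\le\int_{\mathcal Z}\omega o\,dz+3\xi.\tag{A.3}$$
We may assume that $\mathcal Z$ is nonempty.

*Step 3: an extremal group.* Let $\alpha_z,\beta_z$ be the laws of $W,W'$ under $P_z$. Choose $z_0\in\mathcal Z$ to maximize the continuous function $z\mapsto\max H*\alpha_z+\max H*\beta_z$. Write
$$f\equiv H*\alpha_{z_0},\qquad \tilde f\equiv H*\beta_{z_0},\qquad a\equiv\max f,\qquad \tilde a\equiv\max\tilde f .$$
For $z\in\mathcal Z$, we have $(H*\alpha_z)(0)\ge x_z$ and $(H*\beta_z)(z)\ge y_z-\xi$. Therefore
$$o(z)\le a+\tilde a-1+\xi.\tag{A.4}$$
In particular, $a+\tilde a\ge1$.

Expanding $J$ and using (A.1) gives $|\hat\alpha_z(j)-r_j\hat\beta_z(j)|\le(N+1)\zeta/\xi=\xi/2$ on $\mathcal Z$. Applying (A.2) to the groups $z$ and $z_0$, we obtain
$$\big|E_z\tilde f(c-W)-E_zf(c-W')\big|\le\xi\quad\text{for all }c\in\mathbb T,\ z\in\mathcal Z.\tag{A.5}$$

Suppose that $\tilde a\ge a$, and let $c$ maximize $\tilde f$. The first expectation in (A.5) is at least $x_z\tilde a$. The second is at most $f(c-z)+\xi+(1-y_z)a$. Hence
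$$\tilde a\,o(z)\le f(c-z)+2\xi .$$

Suppose instead that $a>\tilde a$. Let $c_0$ maximize $f$, and take $c=c_0+z$. The second expectation is at least $y_za-\xi$. The first is at most $\tilde f(c_0+z)+(1-x_z)\tilde a$. Hence
$$a\,o(z)\le\tilde f(c_0+z)+2\xi .$$

Let $a_+\equiv\max(a,\tilde a)\ge1/2$ and $a_-\equiv\min(a,\tilde a)$. In both cases there is a probability measure $\nu$, not depending on $z$, such that $\max H*\nu=a_-$ and $a_+o\le H*\nu+2\xi$ on $\mathcal Z$. With $I_z\equiv[z-\lambda,z+\lambda]$, it follows that
$$o(z)\le\nu(I_z)/a_++6\xi,\qquad z\in\mathcal Z.\tag{A.6}$$

*Step 4: summing over groups.* Let $z_1$ maximize $H*\nu$, and let $\nu_1$ be the restriction of $\nu$ to the complement of $I_{z_1}$. Since $\nu(I_{z_1})\ge a_--\xi$, the mass of $\nu_1$ is at most $1-a_-+\xi$. Also, the integral of $\omega$ over any arc of length $4\lambda$ is at most $\bar q\equiv q(D)+\xi$.

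Use (A.4) when $|z-z_1|\le2\lambda$. Elsewhere use (A.6), noting that there $\nu(I_z)=\nu_1(I_z)$. By Fubini's theorem,
$$\int_{\mathcal Z}\omega o\,dz\le\bar q\Big[a_++a_--1+\frac{1-a_-+\xi}{a_+}\Big]+6\xi .$$
Because $a_++a_-\ge1$ and $a_+\le1$,
$$a_++a_--1+\frac{1-a_-}{a_+}=1-\frac{(1-a_+)(a_++a_--1)}{a_+}\le1 .$$
The integral is thus at most $\bar q(1+2\xi)+6\xi\le q(D)+10\xi$. With (A.3), this proves (i).

Finally, $o(z)\le x_z$ and (A.6) give $o(z)\le\sqrt{2x_z\nu(I_z)}+6\xi$. As above,
$$\int\omega(z)x_z\nu(I_z)\,dz\le q(D;G)+\xi .$$
The Cauchy–Schwarz inequality and (A.3) prove (ii). ∎

**Lemma 3.** *Let $a$ be a real sequence, $A\subset R_T$, and $s$ uniform on $[0,2\pi/\delta]$. With probability at least $9/10$,*
$$q(sa\bmod2\pi;A)\le Q_T(a,\delta;A)+\xi .$$

*Proof.* Say that $t,t'\in A$ collide if $|a_t-a_{t'}|>\delta$ but $sa_t$ and $sa_{t'}$ are within $6\lambda$ on the circle. If $|a_t-a_{t'}|>\delta$, then $s(a_t-a_{t'})$ is uniform on an interval longer than $2\pi$. The pair therefore collides with probability at most $2\cdot12\lambda/(2\pi)<4\lambda$.

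If the asserted inequality fails, some arc of length $6\lambda$ contains a subset of $A$ of mass greater than $Q_T(a,\delta;A)+\xi$. Each of its members collides with a set of mass greater than $\xi$. The colliding pairs then have $P_T\times P_T$-mass greater than $\xi^2$. By Markov's inequality, this has probability at most $4\lambda/\xi^2=1/10$. ∎

**Lemma 4.** *Let $\{X_t\}$ be stationary and ergodic, $\Lambda$ compact, and $h(x,\theta)$ measurable in $x$ and continuous in $\theta$. Then, a.s.,*
$$\lim_{\delta\downarrow0}\limsup_T\sup_{\theta\in\Lambda,\,c\in\mathbb R}\frac{\#\{t\le T:|h(X_t,\theta)-c|\le\delta\}}T\le\sup_{\theta\in\Lambda,\,c\in\mathbb R}P(h(X_1,\theta)=c).$$

*Proof.* Fix $(\theta,c)\in\Lambda\times[-\infty,\infty]$, and take open neighborhoods $O_j$ shrinking to it. Consider the event that $|h(X_1,\theta')-c'|<1/j$ for some $(\theta',c')\in O_j$. By continuity, these events decrease to $\{h(X_1,\theta)=c\}$, which is empty if $c$ is infinite.

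Given $\gamma>0$, choose $j$ so that the probability of the event exceeds the right-hand side by at most $\gamma$. Finitely many of the chosen neighborhoods cover $\Lambda\times[-\infty,\infty]$. Apply the ergodic theorem to the corresponding events, and let $\gamma\downarrow0$. ∎

**Lemma 5.** *Let $B$ be a real Schwartz function whose Fourier transform equals one on $[-1,1]$, and let $B_U(y)\equiv UB(Uy)$. For each $d\in\mathbb R$ there are probability measures $\alpha_d,\beta_d$ such that*
$$\alpha_d\{0\}=\beta_d\{d\}\ge1-U|d|\,\|B'\|_1$$
*and, for every density $f$,*
$$\|f*\alpha_d-f*\beta_d\|_1\le2\|f-f*B_U\|_1 .$$

*Proof.* The function $\nu\equiv B_U(\cdot-d)-B_U$ integrates to zero. Its positive and negative parts thus have a common mass $w\le U|d|\,\|B'\|_1$. Writing $\Delta_c$ for the unit mass at $c$, set
$$\alpha_d\equiv\frac{\Delta_0+\nu^+}{1+w},\qquad\beta_d\equiv\frac{\Delta_d+\nu^-}{1+w}.$$
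Then $(1+w)(\alpha_d-\beta_d)=(\Delta_0-\Delta_d)*(\Delta_0-B_U)$, and both claims follow. ∎

## Appendix B (Proofs of the propositions)

**Proof of Proposition 1**

Work on the second event in lemma 1. Choose $\xi$ with $14\xi+2\sqrt\xi\le\gamma$. Take $n,N,\zeta$ from lemma 2, and set $C\equiv2\pi/\zeta$, so that $C\ge4\pi N$. Fix a resolvable $\delta$, a parameter $\theta$, and an admissible $m$.

Call a frequency in $[0,C/\delta]$ bad if it is exceptional for $m^0$ or for $m$, or if $|\varphi|<C\eta_T$ there. By (4), the bad frequencies have measure at most $2/T+1/(C\delta)\le3/(C\delta)$.

Draw $s$ uniformly from $[0,2\pi/\delta]$. The probability that one of $s,2s,\dots,ns$ is bad is at most $3n/(2\pi C)<1/2$. We can therefore fix an $s$ for which none of them is bad, and for which the inequality of lemma 3 holds for all three concentration functions in the proposition.

Define, modulo $2\pi$,
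$$D\equiv s\,d(\theta),\qquad W\equiv s(m^0-\mu(\theta_0)),\qquad W'\equiv s(m-\mu(\theta_0)).$$
For $1\le j\le n$ and $|h|\le N$, use (2) at frequency $js$ with $\theta'=\theta_0$, $u=hs$, and $u'=-(h+j)s$. This is allowed because $|u|,|u'|\le4\pi N/\delta\le T$. Subtracting the conditions for $m^0$ and $m$ eliminates $Y$:
$$\big|E_T[e^{ihD}(\varphi(js)e^{ijW}-\psi_je^{ijW'})]\big|\le2\eta_T,$$
where $\psi_j$ does not depend on $h$. Dividing by $\varphi(js)$ gives (A.1), since $2/C\le\zeta$.

On $G_T$ we have $W=0$. On $G'\equiv\{|m_t-\mu_t(\theta)|\le\delta/C\}$ we have $|W'-D|\le2\pi/C=\zeta$. Finally, $W-D=s(m^0-\mu(\theta))$. Lemma 2 and the choice of $s$ give the three inequalities. ∎

**Proof of Proposition 2**

By the Borel–Cantelli lemma, the event of proposition 1 a.s. occurs for all large $T$. Fix such a sample path, with $\bar\varepsilon<b$. Eventually $m^0$ is admissible and $\varepsilon_T\bar\rho<M$, so $\hat S_T(\theta_0)=0$.

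Given $\gamma$, choose $A_0$ with $M/\rho(A_0)\le b+\gamma$. Suppose that $\hat S_T(\theta)<\delta/(A_0C)$. Then, for some admissible $m$ and some $\sigma<\delta/(A_0C)$, the average defining $S_T(m-\mu(\theta))$ is less than $M$. Every observation not counted in $y$ contributes at least $\rho(A_0)$ to the sum. Therefore
$$\hat S_T(\theta)<\frac\delta{A_0C}\quad\Longrightarrow\quad y\ge1-b-\gamma\ \text{ for some admissible }m.\tag{B.1}$$

By assumption 3, every fixed $\delta\in(0,1]$ is resolvable for large $T$. Suppose that $\liminf_T\inf_\Lambda\hat S_T=0$. Then, for all fixed $\delta$ and $\gamma$, (B.1) and proposition 1 apply to some $\theta\in\Lambda$ for infinitely many $T$. Letting $T\to\infty$ and then $\gamma,\delta\downarrow0$, we obtain
$$1-\bar\varepsilon-b\le\min\{\kappa_1(\Lambda),\sqrt{2\kappa_2(\Lambda)}\},\qquad(1-\bar\varepsilon)(1-b)\le\kappa_3(\Lambda).$$
Thus $\Lambda$ is not separated, which proves (i).

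For (ii), eventually $DSC_{k_0,T}=0$ and $DSC_{k,T}>0$ for each $k<k_0$. ∎

**Proof of Proposition 3**

i) By moving a constant from the signal to the error, we may assume that $\theta_0\in\Theta_{k(\theta_0)}$. For $k<k(\theta_0)$, lemma 4 gives $\kappa_1(\Theta_k)\le\kappa^*$. Since $\bar\varepsilon<b$ and $2b+\kappa^*=1$, the set $\Theta_k$ is separated. Proposition 2 applies.

ii) Choose $\theta,\theta',c$ as in the definition of $\kappa^*$, with agreement probability $\kappa$ such that $(1-\kappa)/2\le\varepsilon$. Let an independent fair coin decide at each date whether $m_t^0$ equals $g(X_t,\theta)$ or $g(X_t,\theta')-c$, and add independent errors.

The outlier fraction relative to $\theta$ tends to $(1-\kappa)/2$. The same data can be written as $Y_t=(m_t^0+c)+(e_t-c)$. In this representation the outlier fraction relative to $\theta'$ also tends to $(1-\kappa)/2$. As $k(\theta')<k(\theta)$, no method is consistent under both. ∎

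**Proof of Proposition 4**

Let $s_k^*$ be the value of $\sigma$ at which $\min_{\Theta_k}E\rho((Y_t-\mu_t(\theta))/\sigma)=M$. With normal errors, this minimum is continuous and strictly decreasing in $\sigma$. For the i.i.d. data below, the uniform law of large numbers at fixed $\sigma$ therefore shows that the minimized sample S-scale converges a.s. to $s_k^*$.

Let $Y_t=v_t+e_t$, where $v_t=1$ with probability $2\varepsilon$ when $X_t>0$, and $v_t=0$ otherwise. Model 1 is correct, and the outlier fraction is $\varepsilon$. Put
$$H(c)\equiv E\rho\Big(\frac{e_t-c}{s_1^*}\Big)=\bar\rho-\int_0^\infty P(|e_t-c|<s_1^*r)\,d\rho(r).$$
This function is smooth and even, with $H'(c)>0$ for $c>0$.

The optimal intercept $c^*$ of model 1 minimizes $(1-\varepsilon)H(c)+\varepsilon H(c-1)$, so it lies in $[0,1]$. The derivative of $EH(c^*+\theta_2X_t-v_t)$ at $\theta_2=0$ is
$$\frac\varepsilon2\big(H'(c^*-1)-H'(c^*)\big)<0 .$$
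Hence $\ell\equiv\log(s_1^*/s_2^*)>0$. Consistency for these data requires $\liminf_T(c_{2,T}-c_{1,T})/T\ge\ell$.

For clean data $Y_t=\theta_2X_t+e_t$, the corresponding log ratio tends to zero with $\theta_2$. For small $\theta_2\ne0$, such a penalty therefore selects model 1 eventually, which is wrong. ∎

**Proof of Proposition 5**

i) Apply the first claim of lemma 1 to the at most $T^2$ frequencies in (6). Almost surely, for large $T$, at all these frequencies and for all $\theta$,
$$\big|E_T[e^{is(Y_t-\mu_t(\theta))}]-\varphi(s)E_T[e^{is(m_t^0-\mu_t(\theta))}]\big|\le\eta_T .$$
Since $1-2\varepsilon_T\ge2/3$ eventually,
$$\tfrac23|\varphi(s)|-\eta_T\le\Phi_{k_0}(s)\le\Phi_K(s)\le|\varphi(s)|+\eta_T .$$
Thus $k_0$ satisfies (6).

For $k<k_0$, the distance from $\theta_0$ to $\Theta_k$ is positive. By the Riemann–Lebesgue lemma and the continuity of $\varphi$, there is a rational $s>0$ with $\varphi(s)\ne0$ and
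$$\sup_{\theta\in\Theta_k}\big|Ee^{is(\theta_0-\theta)'X_1^c}\big|<\tfrac13-2\varepsilon .$$
The average $E_T[e^{is(m_t^0-\mu_t(\theta))}]$ differs from $T^{-1}\sum_{t\le T}e^{is(\theta_0-\theta)'X_t^c}$ by at most $2\varepsilon_T$. The uniform ergodic theorem (Ranga Rao 1962) now gives
$$\limsup_T\Phi_k(s)<\tfrac13|\varphi(s)|\le\tfrac12\liminf_T\Phi_K(s).$$
Hence $k$ eventually violates (6).

ii) For $U\ge1$ and $c\in(0,1]$, let $d_t\equiv(c/U)X_{t,K}$. Given the regressors, draw the $m_t^0$ independently, from $\alpha_{d_t}$ in a first process and from $\beta_{d_t}$ in a second, as in lemma 5. Add independent errors. The two parameters are $0$ and $(0,\dots,0,c/U)'$.

In both processes, the conditional probability of a shift at date $t$ is at most $\min\{1,c\|B'\|_1|X_{t,K}|\}$. Choose $c$, independently of $U$, so that this bound has mean at most $\varepsilon/2$. By the ergodic theorem and Hoeffding's inequality, $\bar\varepsilon\le\varepsilon$ a.s., and $P(\varepsilon_T\le\varepsilon)\to1$ uniformly in $U$.

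If $F$ has a density $f$, the total variation distance between the two samples is at most
$$T\|f-f*B_U\|_1.\tag{B.2}$$
If $\varphi$ vanishes outside $[-U,U]$, then $f$ exists and equals $f*B_U$. The two samples have the same law, but their orders are 1 and $K$. ∎

**Proof of Proposition 6**

i) Choose $\gamma$ with $3\gamma<1/2-\varepsilon$. The three characteristic functions are bounded below by positive multiples of $e^{-cs^2}$, $e^{-c|s|}$, and $(1+s^2)^{-1}$, respectively. Hence $\delta=A_1\delta_T$ is resolvable for a large constant $A_1$ and all large $T$.

Apply lemma 4 to $h(x,v)=v'x$ on the unit sphere. It gives $r>0$ such that, with probability tending to one, no slab of half-width $r$ contains more than a fraction $\gamma^2/2$ of $X_1^c,\dots,X_T^c$. Then $\|\theta-\theta_0\|\ge\delta/r$ implies $Q_T(d(\theta),\delta;G_T)\le\gamma^2/2$.

If such a $\theta$ were a zero of $\hat S_T$, proposition 1(ii) and (B.1) would give $1/2-\varepsilon-\gamma\le2\gamma$, a contradiction. Take $A=A_1/r$.

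ii) Use the processes from the proof of proposition 5(ii), with $U=A_2/\delta_T$. The Fourier transform of $h\equiv f-f*B_U$ is $\hat h(s)=\varphi(s)(1-\hat B(s/U))$, which vanishes on $[-U,U]$. By the Cauchy–Schwarz inequality and Plancherel's theorem, $\|h\|_1$ is at most a constant times $\|\hat h\|_2+\|\hat h'\|_2$.

For large $|s|$, both $\varphi$ and $\varphi'$ are $O(e^{-cs^2})$ in the normal case and $O(e^{-c|s|})$ in the Student case, for some $c>0$. For large $A_2$, (B.2) therefore tends to zero. ∎

**Proof of Proposition 7**

For $k<k_0$ and $\theta\in\Theta_k$, the function $g(\cdot,\theta)-g(\cdot,\theta_0)$ is analytic and nonconstant. Its level sets thus have Lebesgue measure zero. Lemma 4, applied to $\{X_t^c\}$, gives $\kappa_2(\Theta_k)=0$. The second condition in (5) holds, and proposition 2 applies. ∎

**Proof of Proposition 8**

Let $\mathcal F_t$ be generated by the whole sequence $V$ and by $Z_t,Z_{t-1},\dots$. Write $\mathbf Z_t$ and $\mathbf V_t$ for the vectors of the $p$ preceding values. Assumption 1 holds with $m_t^0=g(\mathbf Z_t,\theta_0)+V_t$.

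Take for $G_T$ the retained dates at which $V_t=\dots=V_{t-p}=0$. By (A3) and the ergodic theorem, $\bar\varepsilon<b$.

For $k<k_0$ and $\theta\in\Theta_k$,
$$m_t^0-\mu_t(\theta)=g(\mathbf Z_t,\theta_0)-g(\mathbf Z_t+\mathbf V_t,\theta)+V_t .$$
Given $V$, this is a nonconstant analytic function of $\mathbf Z_t$, by (A4). By (A1) and (A2), $\mathbf Z_t$ is independent of $V$ and has a density. The displayed variable therefore has no atoms, and lemma 4 gives $\kappa_3(\Theta_k)=0$. The third condition in (5) holds, and proposition 2 applies. ∎
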